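# A short proof of the criterion for a limit distribution of the nearest neighbour density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the nearest neighbour density estimator with $k_n\to\infty$ and $k_n/n\to0$, at a point $x\in\mathbb R^d$ where the density is positive and the measure has regularity index $\alpha_x$. Berlinet and Servien showed that the normalized error converges in distribution exactly when $k_n^{1+d/(2\alpha_x)}/n$ has a finite limit, and they identified the gaussian limit. We give a short proof under the same hypotheses. The estimator reaches a given level if and only if an estimator with a suitable fixed radius does. The latter is a sum of independent indicators, and its bias is the second term in the expansion of the small ball probability. The central limit theorem then gives one formula, from which necessity, sufficiency and the limit law all follow.

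**Keywords:** nearest neighbour estimator; fixed radius estimator; limit distribution; regularity index.

**AMS Subject Classification:** 62G07; 62G20; 60F05

## 1. Introduction

The nearest neighbour density estimator goes back to Loftsgaarden and Quesenberry [7]. Moore and Yackel [9] proved its asymptotic normality for smooth densities, and Berlinet and Levallois [2] replaced smoothness by a condition on the measures of small balls. At points of positive density having a regularity index in the sense of Beirlant, Berlinet and Biau [1], Berlinet and Servien [3] then characterized the numbers of neighbours for which a limit distribution exists. Their proof, the only one of this equivalence known to us, studies the random ball that defines the estimator and rests on earlier limit theorems about that ball.

This note proves their theorem using only balls of non-random radius and the central limit theorem for bounded summands. The starting point is the classical correspondence between order statistics and binomial counts, found in Smirnov [10] and Chibisov [5]. Henry, Muñoz and Rodriguez [6] used it to prove the asymptotic normality of this estimator for twice differentiable densities. We write the correspondence as an identity between two estimators. In that form the hypothesis on small balls gives the bias directly, and one computation settles both implications. Section 2 contains the statements and proofs, and Section 3 treats a density with a jump.

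## 2. Definitions and results

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with common law $\mu$ and Lebesgue density $f$. Fix a point $x$. We write $B(x,\delta)$ for the closed Euclidean ball with centre $x$ and radius $\delta$, and $V_d\delta^d$ for its volume. Spheres are $\mu$-null, so open balls would serve equally well. The standard normal distribution function is denoted by $\Phi$.

Let $k_n\in\{1,\dots,n\}$ satisfy

$$
k_n\to\infty\qquad\text{and}\qquad k_n/n\to0. \tag{1}
$$

Denote by $R_n$ the $k_n$-th smallest of the distances $\|X_1-x\|,\dots,\|X_n-x\|$. It is almost surely positive. When $f(x)>0$, the nearest neighbour estimator and its normalized error are

$$
f_{k_n}(x)=\frac{k_n}{nV_dR_n^d},\qquad T_n(x)=\sqrt{k_n}\,\frac{f_{k_n}(x)-f(x)}{f(x)}.
$$

Following [1], we say that $\mu$ has regularity index $\alpha_x>0$ at $x$ if there is a constant $C_x\neq0$ such that

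$$
\frac{\mu(B(x,\delta))}{V_d\delta^d}=f(x)+C_x\delta^{\alpha_x}+o(\delta^{\alpha_x})\qquad\text{as }\delta\downarrow0. \tag{2}
$$

In particular the ratio on the left converges, so $x$ is a Lebesgue point of $\mu$ in the sense of [3]. The density need not be continuous at $x$.

### 2.1. Earlier conditions for convergence

Suppose that (1) holds and that $f(x)>0$. Moore and Yackel [9] obtained the limit $\mathcal N(0,1)$ for $T_n(x)$ when $f$ has bounded derivatives near $x$ and $k_n$ grows slowly enough. Berlinet and Levallois [2] reached the same conclusion when the ratio in (2) differs from $f(x)$ by at most $\rho(\delta)$, where $\rho$ vanishes at the origin and $\sqrt{k_n}\,\rho(R_n)\to0$ in probability.

Berlinet and Servien [3] work under (2) and split $T_n(x)$ into three random terms. Two of them depend on $\mu(B(x,R_n))$ and are handled by results from [9]. The third requires (2) at the random radius $R_n$, together with the consistency of $f_{k_n}(x)$ at Lebesgue points. Necessity is proved separately, by extracting subsequences in a bounded case and in an unbounded case.

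The argument closest to ours is the proof of Theorem 3.2.3 in [6], which concerns $C^2$ densities on Riemannian manifolds. The radius chosen there is the one we use below. Those authors standardize a binomial count and expand the resulting threshold term by term. They assume from the start that a normalization of $k_n$ converges, and they prove sufficiency only. The idea of transferring results from fixed bandwidth estimators to nearest neighbour estimators appears, for consistency, in Moore and Yackel [8]. None of the results recalled in this subsection is used in our proof.

### 2.2. Main results

Put

$$
\kappa_n=\frac{k_n^{1+d/(2\alpha_x)}}{n},\qquad
M_x=\frac{C_x}{V_d^{\alpha_x/d}\,f(x)^{1+\alpha_x/d}},\qquad
m_n=M_x\,\kappa_n^{\alpha_x/d}.
$$

**Theorem 2.1** (Berlinet and Servien [3, Theorem 2.4]). *Assume (1), (2) and $f(x)>0$. Then $T_n(x)$ converges in distribution if and only if $\kappa_n$ tends to a finite limit $\kappa$. In that case the limit law is $\mathcal N\big(M_x\kappa^{\alpha_x/d},1\big)$.*

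The theorem is a consequence of the following formula, in which $\kappa_n$ need be neither convergent nor bounded.

**Lemma 2.2.** *Assume (1), (2) and $f(x)>0$. For each real $t$ there is a non-random sequence $\theta_n(t)\to1$ such that*

$$
P\big(T_n(x)\ge t\big)=\Phi\big(\theta_n(t)\,m_n-t\big)+o(1). \tag{3}
$$

### 2.3. Proofs

**Proof of Theorem 2.1.** If $\kappa_n\to\kappa<\infty$, then $m_n\to m=M_x\kappa^{\alpha_x/d}$. By (3), $P(T_n(x)\ge t)\to\Phi(m-t)$ for every $t$, which is convergence in distribution to $\mathcal N(m,1)$.

Conversely, suppose that $T_n(x)$ converges in distribution to a real random variable $T$. Since $\Phi$ is a homeomorphism of $[-\infty,\infty]$ onto $[0,1]$, formula (3) gives

$$
\lim_{n\to\infty}m_n=t+\Phi^{-1}\big(P(T\ge t)\big)\quad\text{in }[-\infty,\infty]
$$

for every $t$ that is not an atom of $T$. The left side does not depend on $t$. Choosing $t$ with $P(T\ge t)<1$ shows that it is not $+\infty$, and choosing $t$ with $P(T\ge t)>0$ shows that it is not $-\infty$. Hence $\kappa_n=(m_n/M_x)^{d/\alpha_x}$ has a finite limit. $\square$

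For the lemma we use the central limit theorem in the following form (Lindeberg's theorem for bounded summands; see [4, Section 27]). Let $Z_n$ be a sum of $n$ independent copies of a centred variable $\xi_n$. If $|\xi_n|\le\varepsilon_n$ for constants $\varepsilon_n\to0$, and $\operatorname{Var}Z_n\to1$, then

$$
\sup_{z\in\mathbb R}\big|P(Z_n\ge z)-\Phi(-z)\big|\to0. \tag{4}
$$

Indeed, Taylor's formula gives $Ee^{iu\xi_n}=1-u^2/(2n)+o(1/n)$, whose $n$-th power tends to $e^{-u^2/2}$. The distribution functions converge uniformly because $\Phi$ is continuous.

**Proof of Lemma 2.2.** Fix $t$. For $n$ large enough that $\sqrt{k_n}>|t|$, define a level $y_n$ and a radius $r_n$ by

$$
y_n=f(x)\Big(1+\frac{t}{\sqrt{k_n}}\Big),\qquad nV_dr_n^d\,y_n=k_n .
$$

By (1), $y_n\to f(x)$ and $r_n\to0$. Let $N_n$ be the number of points among $X_1,\dots,X_n$ that lie in $B(x,r_n)$. The estimator with fixed radius $r_n$ and its normalized error are

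$$
g_n=\frac{N_n}{nV_dr_n^d}=\frac{y_nN_n}{k_n},\qquad W_n=\sqrt{k_n}\,\frac{g_n-f(x)}{f(x)}.
$$

The definitions give

$$
f_{k_n}(x)\ge y_n\iff R_n\le r_n\iff N_n\ge k_n\iff g_n\ge y_n. \tag{5}
$$

In other words, $T_n(x)\ge t$ if and only if $W_n\ge t$.

Put $p_n=\mu(B(x,r_n))$. Then $Eg_n=p_n/(V_dr_n^d)$ is the left side of (2) at $\delta=r_n$, so

$$
EW_n\sim\frac{C_x}{f(x)}\sqrt{k_n}\;r_n^{\alpha_x}
=\frac{C_x}{f(x)}\sqrt{k_n}\Big(\frac{k_n}{nV_dy_n}\Big)^{\alpha_x/d}\sim m_n .
$$

Thus $\theta_n(t):=EW_n/m_n\to1$. Moreover,

$$
W_n-EW_n=\frac{y_n}{f(x)\sqrt{k_n}}\sum_{i=1}^n\big(\mathbf 1\{X_i\in B(x,r_n)\}-p_n\big).
$$

The factor before the sum is equivalent to $1/\sqrt{k_n}$, which tends to $0$. By (2), $p_n\sim f(x)V_dr_n^d\sim k_n/n\to0$, and so $\operatorname{Var}W_n\sim np_n(1-p_n)/k_n\to1$. Applying (4) to $Z_n=W_n-EW_n$ at $z=t-EW_n$, we obtain

$$
P\big(T_n(x)\ge t\big)=P(W_n\ge t)=\Phi(EW_n-t)+o(1),
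$$

which is (3). $\square$

## 3. An example

For $0\le a<1$, consider on $(-1,1)$ the density

$$
f(u)=\tfrac52\big(1-|u|^{1/4}\big)\big(1+a\operatorname{sgn}u\big),\qquad \operatorname{sgn}0=0 .
$$

The case $a=0$ is the one simulated in [3]. For $a>0$ the density has a jump at the origin. Its odd part integrates to zero over symmetric intervals, so for every $a$,

$$
\mu(B(0,\delta))=5\delta-4\delta^{5/4},\qquad 0<\delta\le1 .
$$

Hence (2) holds at $x=0$ with $f(0)=5/2$, $C_0=-2$ and $\alpha_0=1/4$. This gives $\kappa_n=k_n^3/n$ and $M_0=-4\cdot5^{-5/4}\approx-0.535$.

Take $k_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$. There are three cases.

- If $\beta<1/3$, then $T_n(0)$ converges in distribution to $\mathcal N(0,1)$.
- If $\beta=1/3$, then $T_n(0)$ converges in distribution to $\mathcal N(-4\cdot5^{-5/4},1)$.
- If $\beta>1/3$, there is no limit distribution. More precisely, $m_n\to-\infty$, and (3) shows that $T_n(0)\to-\infty$ in probability.

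The usual choice $k_n=\lfloor\sqrt n\rfloor$ falls in the third case. With this choice, a confidence interval for $f(0)$ obtained by treating $T_n(0)$ as standard normal has coverage probability tending to zero.
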